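\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{propo}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\MSF}{MSF}

\title{Synchronization of directed hypergraphs via strong dynamic coupling:\\ beyond simultaneously triangularizable layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many networks consist of oscillators that differ by constant biases, which a layer of integral couplings can cancel. For directed hypergraphs, a recent Master Stability Function (MSF) test establishes linear stability of synchronization when the proportional and integral Laplacians are simultaneously triangularizable. On three or more nodes, almost no pair has this property. In this work, we study the remaining pairs. We first prove that the test cannot be extended to them at fixed gains: whenever the transverse spectrum of the integral layer lies in the open right half-plane, it accepts an unstable network of suitable limit-cycle oscillators. We then derive a replacement for large gains, valid for every diagonalizable coupling Jacobian and almost every pair of Laplacians. It combines a quadratic eigenvalue problem for the layers with stability functions of one complex variable for the node. On equilibria and limit cycles, it gives the transverse exponent asymptotically as the gains diverge in any ratio. On general compact invariant sets, it gives the best growth rate that holds uniformly in the gains, provided these functions are continuous, as they are for rank-one coupling. Finally, for Lorenz systems linearly coupled through their first variable, we prove a global dichotomy. For all layers and gains that satisfy an explicit frequency-domain inequality, either every solution synchronizes or some solutions diverge, and a single polynomial decides which.
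\end{abstract}

\section{Introduction}

Networks of coupled dynamical systems are a standard model of collective behavior, and synchronization is the simplest coordinated motion they display. Its local stability is usually assessed with the Master Stability Function (MSF) \cite{PC98}, which separates the contribution of the node dynamics from that of the topology. When agents sense only aggregate states of groups of other agents, the topology is a directed hypergraph. The linearized coupling is then the Laplacian of a signed digraph, and the MSF remains available \cite{DL23,DR23}.

Diffusive coupling does not, in general, synchronize nonidentical nodes exactly. For constant biases, the remedy is a distributed integral action \cite{FYL06}. Burbano Lombana and di Bernardo proved consensus of heterogeneous linear agents whose proportional and integral actions use different undirected graphs \cite{BdB16a}, and extended the MSF to dynamic coupling on graphs \cite{BdB16b}. The work closest to ours is that of Thomas Vadakkan, De Lellis and di Bernardo \cite{TDB26}, who allow the two layers to be different directed hypergraphs. Their main result \cite[Theorem 2]{TDB26} deduces stability of the first-order transverse dynamics from the negativity of a two-parameter MSF. It assumes that the two Laplacians are simultaneously triangularizable, and that the integrators are initialized so as to cancel the mismatch. Weakening the spectral condition is left there for future work.

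The same obstacle is familiar in multilayer networks with static coupling. Reductions to the dimension of one node are known for commuting and other special layers \cite{S12}, and for simultaneously triangularizable ones \cite{BMSY21}. For other pairs, one integrates the coupled variational equations \cite{dG16}, possibly after block diagonalization \cite{IS12}, or relies on approximations \cite{HY17,TSDB22} or sufficient conditions \cite{BCJ19}. Exact criteria are known for linear oscillators joined by undirected networks of dampers and springs \cite{T17}. We are not aware of a criterion that separates nonlinear node dynamics from two generic directed proportional and integral layers and is proved to be sharp.

The present work provides such a criterion at large gains, for constant additive mismatches in the coupled directions. Our contributions are the following.
1)~When the integral layer has its transverse spectrum in the open right half-plane, simultaneous triangularizability is necessary and sufficient for the test of \cite{TDB26} to be valid for all node dynamics (Theorem~\ref{thm:fixed}).
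2)~Our main result, Theorem~\ref{thm:main}, replaces that test at large gains, for diagonalizable coupling Jacobians and almost all pairs of Laplacians. The new formula is asymptotically exact when the node exponents are determined by periodic orbits. Otherwise, under a continuity hypothesis, it is sharp for estimates that are uniform in the gains. Theorem~\ref{thm:pinch} gives its analogue for strong integral action, an arbitrary proportional layer, and a diagonalizable integral layer with positive transverse spectrum.
3)~These linear estimates yield local synchronization of the nonlinear network near an asymptotically stable set. If the coupling function has no quadratic part and the integral action is strong enough, the integrators may start from zero whatever the size of the mismatch (Corollary~\ref{cor:cold}).
4)~For the Lorenz networks simulated in \cite{TDB26}, with linear coupling, we obtain a necessary and sufficient condition for global synchronization under an explicit inequality whose constant does not depend on the network size (Theorem~\ref{thm:lorenz}).

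Section~\ref{sec:prel} collects notation and standard facts, and Section~\ref{sec:prob} describes the model. The general results are proved in Section~\ref{sec:res}. Section~\ref{sec:app} treats Lorenz networks, and Section~\ref{sec:concl} discusses what remains open.

\section{Preliminaries}\label{sec:prel}

We write $1_N$ for the vector of ones, $I$ for an identity matrix, $[v_1;v_2]$ for vertical concatenation, and $\otimes$ for the Kronecker product. The Euclidean norm is $|\cdot|$, the induced norm is $\|\cdot\|$, and $s_{\min}$ is the smallest singular value. A polynomial is Hurwitz if all its roots have negative real part. Triangularizability is always meant over $\C$. By McCoy's theorem \cite{M36}, two matrices $X_1,X_2$ are simultaneously triangularizable if and only if $W(X_1,X_2)(X_1X_2-X_2X_1)$ is nilpotent for every polynomial $W$ in two noncommuting variables.

\subsection{Hypergraphs}

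A directed hyperedge $e$ on the nodes $1,\dots,N$ consists of disjoint sets of tails $\mathcal T(e)$ and heads $\mathcal H(e)$. It carries a weight $k_e\in\R$ and two probability vectors $\alpha_e,\beta_e\in\R^N$, supported on $\mathcal T(e)$ and $\mathcal H(e)$, respectively. For a set $\mathcal E$ of hyperedges, $\mathcal E^i$ is the subset of those having $i$ as a head. The Laplacian of $\mathcal E$ is
\[
L=\sum_{e\in\mathcal E}k_e\,1_{\mathcal H(e)}(\beta_e-\alpha_e)^\T ,
\]
where $1_{\mathcal H(e)}$ is the indicator vector of the heads. Let $m=N-1\ge1$, and let the columns of $V\in\R^{N\times m}$ be an orthonormal basis of $1_N^\perp$. Since $L1_N=0$, we have $L=LVV^\T$. We call $V^\T LV$ the transverse Laplacian.

\subsection{Growth exponents}

Let $K$ be a compact invariant set of a flow $\phi_t$, and let $B$ be a continuous matrix function on $K$. We denote by $\Phi_B(t,s)$ the transition matrix of $\dot\xi=B(\phi_t(s))\xi$, and set
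\begin{equation}\label{eq:chi}
\chi[B]=\inf_{T>0}\frac1T\max_{s\in K}\log\|\Phi_B(T,s)\| .
\end{equation}
By subadditivity, the infimum is also the limit as $T\to\infty$. Hence $\chi[B]<\beta$ implies $\|\Phi_B(t,s)\|\le Ce^{\beta t}$ for some $C$. As an infimum of continuous functions, $\chi$ is upper semicontinuous in $B$. For block triangular $B$, variation of constants shows that $\chi[B]$ is the largest exponent of a diagonal block.

If $K$ is an equilibrium or a periodic orbit, then $\chi[B]$ is the maximum Lyapunov exponent (MLE), and it is continuous in $B$ by Floquet theory. On a chaotic set, it accounts for all orbits rather than a typical one, as is needed for asymptotic stability \cite{ABS96}.

\section{Problem Statement}\label{sec:prob}

We consider $N$ nodes with states $x_i\in\R^n$, coupled through a proportional layer $\mathcal E_P$ and an integral layer $\mathcal E_I$:
\begin{equation}\label{eq:net}
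\begin{aligned}
\dot x_i&=f(x_i)+\mu_i+\sigma_P\sum_{e\in\mathcal E_P^i}k_e\,g\Big(\sum_j(\alpha_{ej}-\beta_{ej})x_j\Big)+u_i,\\
\dot u_i&=\sigma_I\sum_{e\in\mathcal E_I^i}k_e\,g\Big(\sum_j(\alpha_{ej}-\beta_{ej})x_j\Big).
\end{aligned}
\end{equation}
This is the closed loop of \cite{TDB26} when the Jacobian of the vector field with respect to the parameters is constant. The layers have Laplacians $L^P,L^I$ and transverse Laplacians $P,Q$.

Throughout, $f$ and $g$ are $C^2$, $g(0)=0$, and $G=\mathbf Jg(0)\neq0$. The values of $g$, the mismatches $\mu_i$ and the states $u_i$ lie in $\mathcal Y=\im G$. The gains are real, with $\sigma_I\ne0$. As in \cite{TDB26}, zero is a simple eigenvalue of $L^I$, that is, $Q$ is invertible. We define $\varpi\in\R^N$ by $\varpi^\T L^I=0$ and $\varpi^\T1_N=1$.

We measure the size of the gains by $\ell=(1+\sigma_P^2+|\sigma_I|)^{1/2}$, and the synchronization error by
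\[
\xi=[\eta;\gamma],\qquad \eta=(V^\T\otimes I)x,\qquad \gamma=\ell^{-1}(V^\T\otimes I)(u+\mu)\in\R^m\otimes\mathcal Y .
\]
The manifold $\xi=0$ is invariant. On it, all nodes follow $\dot s=f(s)+c$, where $c=\sum_i\varpi_i(u_i+\mu_i)$. If $g$ is linear, $c$ is conserved along every solution, and for $u(0)=0$ it equals $c_0=\sum_i\varpi_i\mu_i$. We therefore fix a compact invariant set $K$ of $\dot s=f(s)+c_0$, and write $A(s)=\mathbf Jf(s)$. Linearization along $K$ gives
\begin{equation}\label{eq:lin}
\dot\xi=\mathcal M(s)\xi,\qquad
\mathcal M(s)=\begin{bmatrix}I\otimes A(s)-\sigma_PP\otimes G&\ell I\\-\ell^{-1}\sigma_IQ\otimes G&0\end{bmatrix}.
\end{equation}
Our problem is to determine the \emph{transverse exponent} $\Lambda=\chi[\mathcal M]$ from separate computations on the layers and on one node.

Replacing $(\sigma_PP,\sigma_IQ)$ in \eqref{eq:lin} by scalars $(\varphi,\varrho)\in\C^2$ gives the master stability equation of \cite{TDB26}, whose exponent we denote by $\MSF(\varphi,\varrho)$. We always restrict the integrators to $\mathcal Y$ or its complexification. Otherwise a singular $G$ would produce conserved components, and no exponent could be negative.

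\section{Results}\label{sec:res}

We begin by showing that the sign of $\Lambda$ governs the nonlinear network. The principle is classical \cite{ABS96}, but we need to know how the basin depends on the gains. Fix $\nu\ge2$ such that $|g(x)-Gx|=O(|x|^\nu)$ near zero. For linear $g$ we set $\nu=\infty$ and omit all remainders of order $\nu$. Let $\bar x$ be the mean of the $x_i$.

\begin{propo}\label{prop:nl}
Let $K$ be asymptotically stable for $\dot s=f(s)+c_0$. Suppose that $\|\Phi_{\mathcal M}(t,s)\|\le C_0e^{-\beta t}$ for $t\ge0$ and $s\in K$, with $\beta>0$, and that $\ell|\sigma_P|\le C_0|\sigma_I|$. Then there are $r,T>0$, depending on the gains only through $C_0$ and $\beta$, such that every solution of \eqref{eq:net} with
\[
\dist(\bar x(0),K)\le r,\qquad |c(0)-c_0|\le r,\qquad |\xi(0)|\le r\ell^{-2/\nu}
\]
is bounded and satisfies $|\xi(t)|\le2C_02^{-t/T}|\xi(0)|$. In particular, at fixed gains, a uniform exponential decay estimate for $\xi$ holds near the synchronous solutions in $K$ if and only if $\Lambda<0$.
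\end{propo}

\begin{proof}
Introduce the reference point
\[
s=(\varpi^\T\otimes I)x-\frac{\ell\sigma_P}{\sigma_I}(\varpi^\T L^PVQ^{-1}\otimes I)\gamma .
\]
Then $|x_i-s|=O(|\xi|)$, and the second term cancels the linear part of the proportional coupling in $\dot s$. For $\dist(s,K)\le1$ and $|\xi|\le1$, Taylor's formula gives
\[
\dot s=f(s)+c+O(|\xi|+\ell|\xi|^\nu),\qquad
\dot c=O(\ell^2|\xi|^\nu),\qquad
\dot\xi=\mathcal M(s)\xi+O(|\xi|^2+\ell|\xi|^\nu),
\]
with constants that depend on the gains only through $C_0$.

Choose $T$ with $C_0e^{-\beta T/2}\le1/2$. For $0<r\ll\delta<1$, let $[0,t_*)$ be the maximal interval on which $|\xi|<\delta\ell^{-2/\nu}$, $|c-c_0|<\delta$ and $\dist(s,K)<1$. There $\ell|\xi|^{\nu-1}\le\delta$, so $\dot s=f(s)+c_0+O(\delta)$, and the remainder in $\dot\xi$ is $O(\delta|\xi|)$. An asymptotically stable compact set attracts a neighborhood uniformly. By Gronwall's inequality, $s$ therefore stays as close to $K$ as we wish when $\delta$ is small. On each time window of length $T$, it then stays as close as we wish to an orbit $\tilde s$ in $K$.

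The difference $\mathcal M(s)-\mathcal M(\tilde s)$ does not involve the gains. We can thus fix $\delta$ so that $|\dot\xi-\mathcal M(\tilde s)\xi|\le\beta|\xi|/(2C_0)$ on each window. Gronwall's inequality gives $|\xi(jT+t)|\le C_0e^{-\beta t/2}|\xi(jT)|$ for $0\le t\le T$, which proves the estimate on $[0,t_*)$. Integrating $\dot c$ yields $|c-c_0|\le r+O(r^\nu)$. For small $r$, none of the three bounds defining $t_*$ is reached, so $t_*=\infty$.

At fixed gains, $\Lambda<0$ provides suitable $C_0$ and $\beta$. Conversely, differentiating an exponential estimate with respect to $\xi(0)$ at a synchronous solution gives the same estimate for $\Phi_{\mathcal M}$.
\end{proof}

We next determine for which layers the two-parameter MSF can be trusted. Part (a) below is the reduction of \cite{TDB26}, and part (b) is its converse.

\begin{theorem}[Scope of the two-parameter MSF]\label{thm:fixed}
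Fix the layers and the gains.
\begin{enumerate}
\item[(a)] If $\sigma_PP$ and $\sigma_IQ$ are simultaneously triangularizable, with diagonal entries $\varphi_j$ and $\varrho_j$, then $\Lambda=\max_j\MSF(\varphi_j,\varrho_j)$.
\item[(b)] Suppose that they are not, and that the eigenvalues of $\sigma_IQ$ have positive real part. Let $\Omega\subset\C\times\{\Re\varrho>0\}$ be compact. Then there are a polynomial vector field $f$ with an asymptotically stable limit cycle $K$, and a coordinate projection $g$, such that, for $\mu=0$, we have $\MSF<0$ on $\Omega$ and $\Lambda>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (a), a constant change of basis makes \eqref{eq:lin} block triangular, with master stability equations on the diagonal.

For (b), absorb the gains into $P$ and $Q$, and enlarge $\Omega$ to be invariant under conjugation. As $a\to+\infty$, the roots of $\det(\lambda^2I+\lambda(aI+P)+Q)$ are $-a(1+o(1))$ and $-(\varrho+o(1))/a$ with $\varrho\in\spec Q$. For large $a$, a filter $\dot y=-ay+\text{input}$ subject to the coupling therefore has stable transverse dynamics, with transfer matrix
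\[
H(\lambda)=\big((\lambda+a)I+P+Q/\lambda\big)^{-1}.
\]
The same holds, uniformly on $\Omega$, for its scalar version $h(\lambda)=(\lambda+a+\varphi+\varrho/\lambda)^{-1}$. Put $\Delta(\lambda)=h(\lambda)-(\lambda+a)^{-1}$. At $\lambda=\pm\ii$ we have $\Delta(\lambda)=-a^{-2}(\varphi+\varrho/\lambda)+O(a^{-3})$. We fix $a$ so large that, in addition,
\begin{equation}\label{eq:clock}
\tau:=\tfrac{\ii}{2}\big(\Delta(\ii)-\Delta(-\ii)\big)=-\varrho a^{-2}+O(a^{-3})
\end{equation}
has negative real part on $\Omega$.

Let $X_1=H(\ii)$ and $X_2=H(2\ii)$. Since $P$ and $Q$ are linear combinations of $I,X_1^{-1},X_2^{-1}$, the matrices $X_1,X_2$ are not simultaneously triangularizable. By McCoy's theorem and a rescaling of $W$, some matrix $F=W(X_1,X_2)(X_1X_2-X_2X_1)$ has the eigenvalue $2$. Expand this polynomial as $F=\sum_wc_wX_{w_k}\cdots X_{w_1}$, where $w=(w_1,\dots,w_k)$ runs over all nonempty words in $\{1,2\}$ up to some length.

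The node has complex variables $\zeta,y,y',z$ and $y_w$, each regarded as two real ones:
\begin{align}
\dot\zeta&=(1+\ii-|\zeta|^2)\zeta+\ii\varepsilon(y-y'),\qquad \dot y=-ay+\zeta,\qquad \dot y'=-ay'+\zeta,\label{eq:nodeA}\\
\dot z&=\varepsilon\Big(-z+\sum_wc_w\zeta^{-w_k}y_w\Big),\qquad
\dot y_w=-ay_w+\zeta^{w_k-w_{k-1}}y_{(w_1,\dots,w_{k-1})}.\label{eq:nodeB}
\end{align}
Here $\varepsilon>0$, $w_0=0$, $y_\emptyset=z$, and a negative power $\zeta^{-j}$ stands for $\bar\zeta^{\,j}$. The map $g$ projects onto $y$ and the $y_w$ with $w\ne\emptyset$. The cycle $K$ is given by $\zeta=e^{\ii t}$, $y=y'=\zeta/(a+\ii)$ and $z=y_w=0$. Along $K$, the linearizations of \eqref{eq:nodeA} and \eqref{eq:nodeB} decouple.

At $\varepsilon=0$, each of them consists of a constant variable driving an exponentially stable system. For small $\varepsilon$, the monodromy matrix thus has an invariant subspace that is a graph over this variable, and is $O(\varepsilon)$-close to the periodic solutions at $\varepsilon=0$. Its action there is obtained, up to $O(\varepsilon^2)$, by integrating the equation of this variable along those solutions. All other multipliers stay inside the unit disc. These statements are uniform on $\Omega$.

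In \eqref{eq:nodeB}, the constant variable is $z$, and the periodic transverse solutions are $y_w=e^{\ii w_kt}X_{w_k}\cdots X_{w_1}z$. The monodromy acts on $z$ as
\[
I+2\pi\varepsilon(F-I)+O(\varepsilon^2).
\]
It has an eigenvalue $1+2\pi\varepsilon+o(\varepsilon)$, so $\Lambda>0$. For a scalar pair in $\Omega$, and for the isolated node, $X_1$ and $X_2$ become scalars. Then $F=0$, and the multiplier is $1-2\pi\varepsilon+O(\varepsilon^2)$. The complexified real equation at $(\varphi,\varrho)$ is the direct sum of this equation and the conjugate of the one at $(\bar\varphi,\bar\varrho)$, so it is stable.

In \eqref{eq:nodeA}, write $\delta\zeta=e^{\ii t}(\psi_1+\ii\psi_2)$ and $Y=\delta y-\delta y'$. At $\varepsilon=0$ we have $\dot\psi_1=-2\psi_1$, and the constant variable $\psi_2$ obeys in general $\dot\psi_2=\frac\varepsilon2(e^{-\ii t}Y+e^{\ii t}\bar Y)$. After complexification, $Y$ and $\bar Y$ are independent variables. Their periodic values are $\ii e^{\ii t}\Delta(\ii)\psi_2$ and $-\ii e^{-\ii t}\Delta(-\ii)\psi_2$. The critical multiplier is $1+2\pi\varepsilon\tau+O(\varepsilon^2)$, which lies inside the unit disc by \eqref{eq:clock}. Hence $\MSF<0$ on $\Omega$.

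Finally, in the isolated node $y-y'$ decays at rate $a$. The multipliers of \eqref{eq:nodeA} are then the simple multiplier $1$, together with $e^{-4\pi}$ and $e^{-2\pi a}$. Thus $K$ is asymptotically stable.
\end{proof}

Since $\Omega$ may contain $\spec(\sigma_PP)\times\spec(\sigma_IQ)$, no pairing of the eigenvalues repairs the test. We therefore use different spectral data. From now on, $G$ is diagonalizable over $\C$. Its distinct nonzero eigenvalues are $\kappa_1,\dots,\kappa_d$, with spectral projections $\Pi_1,\dots,\Pi_d$, and $\Pi_0$ is the spectral projection onto $\ker G$. Let $A_b(s)$ be the restriction of $\Pi_bA(s)$ to $\im\Pi_b$. The node will enter only through
\begin{equation}\label{eq:psi}
\chi_0=\chi[A_0],\qquad \Psi_b(\theta)=\chi[\theta A_b],\quad \theta\in\C,\quad b=1,\dots,d,
\end{equation}
where $\chi_0=-\infty$ if $G$ is invertible. Note that $|\Psi_b(\theta)|\le C|\theta|$.

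We call $K$ \emph{periodically determined} if each exponent in \eqref{eq:psi} is the supremum of the corresponding exponents over the equilibria and periodic orbits in $K$. This is trivially true when $K$ is such an orbit; see \cite{K11} for periodic approximation over hyperbolic dynamics. In this case $\Psi_b$ is continuous, being both upper semicontinuous and a supremum of continuous functions. For arbitrary $K$, it is Lipschitz whenever $\kappa_b$ is simple, because $A_b$ is then a scalar.

The layers will enter through the quadratic pencils
\[
D_b(\lambda)=\lambda^2I+\kappa_b(\sigma_P\lambda P+\sigma_IQ).
\]
Let $\lambda$ be a simple root of $\det D_b$ with $|\Re\lambda|\le\sqrt\ell$, and let $v$ and $\tilde v^\T$ be right and left null vectors of $D_b(\lambda)$. We set
\[
\theta_b(\lambda)=\frac{\lambda\,\tilde v^\T v}{\tilde v^\T D_b'(\lambda)v}.
\]
This number is a participation factor in the sense of modal analysis \cite{PVS82}. For all other roots, we set $\theta_b(\lambda)=0$. Our prediction for $\Lambda$ is
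\begin{equation}\label{eq:star}
\Lambda^*=\max\Big\{\chi_0,\ \max_{1\le b\le d}\ \max_{\det D_b(\lambda)=0}\big[\Re\lambda+\Psi_b(\theta_b(\lambda))\big]\Big\}.
\end{equation}
It will be justified under the following nondegeneracy condition.

\begin{assumption}\label{ass}
(i) $P$ is invertible, and the eigenvalues of $P^{-1}Q$ are distinct and have nonzero real part. (ii) For all $p,q\in\R$, the nonzero imaginary roots of $\prod_{b=1}^d\det\big(\lambda^2I+\kappa_b(p\lambda P+qQ)\big)$ are simple.
\end{assumption}

\begin{propo}\label{prop:gen}
For every diagonalizable $G$, Assumption~\ref{ass} holds for Lebesgue-almost every pair of real $m\times m$ matrices $(P,Q)$. If $N\ge3$, almost no pair is simultaneously triangularizable.
\end{propo}

\begin{proof}
Triangularizable pairs satisfy $\tr\big((PQ-QP)^2\big)=0$, which is a nontrivial equation for $m\ge2$. Condition (i) holds almost everywhere, since $Q\mapsto P^{-1}Q$ is a linear isomorphism for invertible $P$.

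Suppose that (ii) fails. If $pq=0$, then $P\otimes\diag(\kappa_b)$ or $Q\otimes\diag(\kappa_b)$ has a multiple eigenvalue, which is again a nontrivial algebraic condition. If $pq\ne0$, we can rescale $p$ and $q$ so that the multiple root is $\ii$. Then $Z=qQ+\ii pP$ belongs to the semialgebraic set $\mathcal Z\subset\C^{m\times m}$ on which $\ii$ is a multiple root of
\[
\prod_b\det\big(\lambda^2I+\kappa_b(\lambda\,\Im Z+\Re Z)\big),
\]
where real and imaginary parts are taken entrywise. It suffices to show that $\dim_\R\mathcal Z\le2m^2-4$. The pairs $(\Im Z/p,\Re Z/q)$ then fill a set of dimension at most $2m^2-2$.

At $\lambda=\ii$, the $b$th factor is $\det(\kappa_bZ-I)$. The matrices with at least two eigenvalues, counted with multiplicity, among the numbers $1/\kappa_b$ lie in proper algebraic subsets of the irreducible hypersurfaces $\det(\kappa_bZ-I)=0$. They have complex dimension at most $m^2-2$.

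Any other $Z\in\mathcal Z$ has exactly one such eigenvalue $1/\kappa_b$, with a rank-one spectral projection $R$. The adjugate of $\kappa_bZ-I$ is a nonzero multiple of $R$. By Jacobi's formula, the root is multiple exactly when $\tr\big(R(2\ii I+\kappa_b\Im Z)\big)=0$. Substituting $\Im Z=(Z-\bar Z)/(2\ii)$ and $\tr(RZ)=1/\kappa_b$, this becomes
\[
\tr(\bar RZ)=-3/\bar\kappa_b .
\]
For fixed $R$, this is a complex affine equation on the affine space $\{Z:ZR=RZ=R/\kappa_b\}$, of dimension $(m-1)^2$. It fails at $Z=I/\kappa_b$. Rank-one projections form a manifold of complex dimension $2(m-1)$. The real dimension of these matrices is therefore at most $2[(m-1)^2-1+2(m-1)]=2m^2-4$.
\end{proof}

We will also need a form of the averaging principle \cite{SVM07}. For constant matrices, it is the strong-coupling limit studied in \cite{BFNPY19}.

\begin{lemma}\label{lem:av}
Let $B$ be $C^1$, and let the continuous functions $B_k$ converge to $B$ uniformly on $K$. Let $\Phi_k$ be the transition matrix of $\mathcal D_k+B_k$, where
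\[
\mathcal D_k=\diag(\mathcal D_k^+,\mathcal D_k^-,\ii\omega_{1k}I,\dots,\ii\omega_{Jk}I)
\]
is constant and has blocks of fixed sizes, some of which may be absent. Suppose that the Hermitian parts of $\mathcal D_k^+$ and $-\mathcal D_k^-$ are at least $a_kI$, with $a_k\to\infty$. Suppose also that the $\omega_{jk}$ are real, with $|\omega_{jk}-\omega_{j'k}|\to\infty$ for $j\ne j'$.

If $\mathcal D_k^+$ is present, then $\chi[\mathcal D_k+B_k]\to\infty$. Otherwise, for each $T>0$, the $\Phi_k$ are uniformly bounded on $[0,T]\times K$, and
\begin{equation}\label{eq:av}
\Phi_k(T,s)-\diag\big(0,e^{\ii\omega_{1k}T}\Phi_{B_{11}}(T,s),\dots,e^{\ii\omega_{Jk}T}\Phi_{B_{JJ}}(T,s)\big)\to0
\end{equation}
uniformly on $K$, where $B_{jj}$ is the diagonal block of $B$ corresponding to $\omega_{jk}$.
\end{lemma}

\begin{proof}
In the first case, write $\xi=[\xi^+;\xi']$ and $U=|\xi^+|^2-|\xi'|^2$. Then $\dot U\ge2a_k|\xi^+|^2-C|\xi|^2$. While $U>0$ and $a_k>C$, this gives $\dot U\ge2(a_k-C)U$. Hence the exponent is at least $a_k-C$.

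In the second case, the Hermitian part of $\mathcal D_k+B_k$ is bounded above, which proves the uniform bound. Let $|\xi(0)|\le1$. The damped component is $O(e^{-a_kt}+1/a_k)$ on $[0,T]$. The functions $\zeta_j=e^{-\ii\omega_{jk}t}\xi_j$ are uniformly Lipschitz, and
\[
\zeta_j(t)=\zeta_j(0)+\int_0^tB_{jj}\zeta_j\,dt'+\sum_{j'\ne j}\int_0^te^{\ii(\omega_{j'k}-\omega_{jk})t'}B_{jj'}\zeta_{j'}\,dt'+o(1).
\]
Integration by parts shows that the sum tends to zero uniformly. Gronwall's inequality gives \eqref{eq:av}.
\end{proof}

Our main result concerns the estimate
\begin{equation}\label{eq:bound}
\|\Phi_{\mathcal M}(t,s)\|\le Ce^{\beta t}\qquad\text{for all } t\ge0,\ s\in K.
\end{equation}
It places no restriction on the signs or on the ratio of the two gains.

\begin{theorem}[Master stability at large gains]\label{thm:main}
Let $G$ be diagonalizable, let Assumption~\ref{ass} hold, and let the functions $\Psi_b$ be continuous. Fix $\beta\in\R$ and $\epsilon>0$.
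\begin{enumerate}
\item[(a)] There are $C$ and $\ell_0$ such that \eqref{eq:bound} holds for all gains with $\ell\ge\ell_0$ and $\Lambda^*\le\beta-\epsilon$. In particular, $\Lambda\le\beta$ for these gains.
\item[(b)] For every $C$, there is $\ell_0$ such that \eqref{eq:bound} fails for all gains with $\ell\ge\ell_0$ and $\Lambda^*\ge\beta+\epsilon$.
\item[(c)] If $K$ is periodically determined, there is $\ell_0$ such that $\Lambda>\beta$ for all gains with $\ell\ge\ell_0$ and $\Lambda^*\ge\beta+\epsilon$. Consequently,
\[
\arctan\Lambda-\arctan\Lambda^*\to0\qquad\text{as }|\sigma_P|+|\sigma_I|\to\infty .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take any sequence of gains with $\ell_k\to\infty$. We will find a subsequence on which $\Lambda_k^*\to\Lambda_\infty\in[-\infty,\infty]$ and the following hold.
\begin{enumerate}
\item[(A)] If $\Lambda_\infty<\beta$, then \eqref{eq:bound} holds for large $k$ with a common $C$.
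\item[(B)] If $\Lambda_\infty>\beta$, then for each $C$ it fails for large $k$. If moreover $K$ is periodically determined, then $\Lambda_k>\beta$ for large $k$.
\end{enumerate}
Applied to a sequence of counterexamples, this proves (a)--(c). For the limit in (c), choose $\beta$ between two different subsequential limits of $\Lambda_k$ and $\Lambda_k^*$.

\emph{Step 1: separating the gains.} Put $p_k=\sigma_P/\ell_k$ and $q_k=\sigma_I/\ell_k^2\ne0$. We may assume that $(p_k,q_k)\to(p,q)$, where $p^2+|q|=1$. Decomposing along the eigenspaces of $G$,
\[
\mathcal M=\Big(0\oplus\bigoplus_{b=1}^d\ell_kM_b(p_k,q_k)\otimes I\Big)+\mathcal B(s),\qquad
M_b(p,q)=\begin{bmatrix}-\kappa_bpP&I\\-\kappa_bqQ&0\end{bmatrix}.
\]
The zero block acts on $\C^m\otimes\ker G$, and $\mathcal B(s)[\eta;\gamma]=[(I\otimes A(s))\eta;0]$.

The eigenvalues of $\ell_kM_b(p_k,q_k)$ are the roots of $\det D_b$. For a simple root $\lambda=\ell_k\hat\lambda$, the right and left eigenvectors are $[v;(\hat\lambda I+\kappa_bp_kP)v]$ and $[\hat\lambda\tilde v;\tilde v]$. Let $R$ be the associated spectral projection, and let $E=\diag(I_m,0)$. Then
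\begin{equation}\label{eq:part}
\tr(RE)=\frac{\lambda\,\tilde v^\T v}{\tilde v^\T D_b'(\lambda)v}.
\end{equation}
Since $RER=\tr(RE)R$, the diagonal block of $\mathcal B$ on $\im R\otimes\im\Pi_b$ is $\tr(RE)A_b$.

\emph{Step 2: classifying the roots.} Split the spectrum of each limit matrix $M_b(p,q)$ into the two open half-planes, the individual nonzero imaginary eigenvalues, and zero. By continuity of spectral projections \cite{Kato}, $M_b(p_k,q_k)$ is block diagonal with respect to this splitting, in a basis that converges to a basis. There are three kinds of blocks.

\emph{Hyperbolic roots.} For a half-plane, Lyapunov's theorem lets us choose the limit basis so that the Hermitian part of the block is definite. After multiplication by $\ell_k$, this Hermitian part tends to $+\infty$ or $-\infty$. The real parts of these roots have order $\ell_k$, so $\theta_b=0$ for large $k$.

\emph{Oscillatory roots.} By Assumption~\ref{ass}(ii), each nonzero imaginary eigenvalue is simple and belongs to a single $b$. It gives a $1\times1$ block, and \eqref{eq:part} converges. The imaginary parts of these roots, divided by $\ell_k$, have distinct nonzero limits.

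\emph{Slow roots.} Zero is an eigenvalue only if $q=0$. As $P$ is invertible, it then has multiplicity $m$, with eigenspace $\{[(\kappa_bpP)^{-1}\gamma;\gamma]\}$. The perturbed invariant subspace is thus a graph $\{[X_k\gamma;\gamma]\}$, with $X_k\to(\kappa_bpP)^{-1}$. In the coordinate $\gamma$, the matrix $M_b(p_k,q_k)$ acts on it as
\[
-\kappa_bq_kQX_k=q_k\big(-p^{-1}QP^{-1}+o(1)\big).
\]
By Assumption~\ref{ass}(i), this block is diagonal in a convergent basis. Along a subsequence, either $\ell_kq_k$ converges, and so do all slow roots, or $|\ell_kq_k|\to\infty$, and all their real parts diverge. The left null vectors of $M_b(p,0)$ have the form $[0;\tilde v]$. Hence, in the limit, the rows of $\mathcal B$ that correspond to slow roots vanish, and $\theta_b\to0$ for these roots.

Pass to a further subsequence on which the real part of every root converges in $[-\infty,\infty]$. All the $\theta_b$ are bounded. A root whose real part tends to $\pm\infty$ therefore contributes a term tending to $\pm\infty$ in \eqref{eq:star}.

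\emph{Step 3: averaging.} We apply Lemma~\ref{lem:av} in the bases of Step 2, which change norms only by bounded factors. The roots with real part tending to $\pm\infty$ form $\mathcal D_k^\pm$. If $\mathcal D_k^+$ is present, then both $\Lambda_k$ and $\Lambda_k^*$ tend to $+\infty$, and (B) holds. Assume that it is absent.

Each remaining oscillatory root $\lambda$ forms a block of frequency $\Im\lambda$, and we move $\Re\lambda$ into $B_k$. Its limit block is
\[
B_{jj}=(\lim\Re\lambda)I+(\lim\theta_b(\lambda))A_b .
\]
The space $\C^m\otimes\ker G$ and the convergent slow roots form one block of frequency zero, and we move these roots into $B_k$ as well. By Step 2, the limit of this block is block triangular. Its diagonal consists of $I\otimes A_0$ and the limits of the slow roots. By continuity of the $\Psi_b$,
\[
\Lambda_k^*\to\Lambda_\infty=\max_j\chi[B_{jj}],
\]
where an empty maximum is $-\infty$.

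If $\Lambda_\infty<\beta$, choose $T$ such that $\max_s\|\Phi_{B_{jj}}(T,s)\|<e^{\beta T}$ for all $j$. By \eqref{eq:av}, $\|\Phi_k(T,s)\|\le e^{\beta T}$ on $K$ for large $k$. Iterating, and using the uniform bound on $[0,T]$, gives (A).

If $\Lambda_\infty>\beta$, then $e^{-\beta T}\max_s\|\Phi_{B_{jj}}(T,s)\|\to\infty$ as $T\to\infty$ for some $j$. Together with \eqref{eq:av}, this gives the first part of (B). If $K$ is periodically determined, the form of $B_{jj}$ shows that there is a point $s=\phi_T(s)$ at which $\Phi_{B_{jj}}(T,s)$ has spectral radius larger than $e^{\beta T}$. The spectral radius is uniformly continuous on bounded sets of matrices. The same inequality therefore holds for $\Phi_k(T,s)$ when $k$ is large, and $\Lambda_k>\beta$.
\end{proof}

\begin{rmk}
The upper bound also holds for the MLE of a typical orbit, which is the quantity computed in \cite{TDB26}. Replace the maximum in \eqref{eq:chi} by the integral against an ergodic invariant measure, and assume that the resulting $\Psi_b$ are continuous. In Step 3, choose $T$ so that the integral of $\log\max_j\|\Phi_{B_{jj}}(T,\cdot)\|$ is below $\beta T$. Then \eqref{eq:av} shows that $\Lambda^*\le\beta-\epsilon$ still implies $\Lambda\le\beta$ for large $\ell$.
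\end{rmk}

When a single variable is coupled, the node reduces to three numbers, even if it is chaotic. These are $\chi_0$ and the extreme time averages $a_+=\chi[A_1]$ and $a_-=-\chi[-A_1]$ of the real scalar $A_1$. Let $\Xi(a)$ be the largest real part of a root of $\det(D_1(\lambda)-a\lambda I)$.

\begin{corollary}\label{cor:rank1}
If $G$ is diagonalizable of rank one and Assumption~\ref{ass} holds, then conclusions (a)--(c) of Theorem~\ref{thm:main} hold with $\Lambda^*$ replaced by $\max\{\chi_0,\Xi(a_-),\Xi(a_+)\}$.
\end{corollary}

\begin{proof}
Here $\Psi_1(\theta)=\max\{a_-\Re\theta,a_+\Re\theta\}$. The scalar node $f(x)=ax$, with $G=\kappa_1$, $\mu=0$ and $K=\{0\}$, has transverse exponent $\Xi(a)$. For this node, Theorem~\ref{thm:main}(c) gives
\[
\arctan\Xi(a)-\arctan\max_\lambda\big[\Re\lambda+a\Re\theta_1(\lambda)\big]\to0 .
\]
Taking $a=a_\pm$, the arctangents of $\Lambda^*$ and of its replacement differ by $o(1)$. It remains to apply the theorem with $\epsilon/2$.
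\end{proof}

Because the constant in (a) is uniform, the integrators need no knowledge of the mismatch. The next statement covers both coupling functions used in \cite{TDB26}, namely the linear one and the hyperbolic tangent.

\begin{corollary}\label{cor:cold}
Under the hypotheses of Theorem~\ref{thm:main}, let $K$ be asymptotically stable, let $\nu>2$, and let the $\mu_i$ be of any size. For all $\epsilon,C_1>0$, there are $r,\ell_0>0$ with the following property. If $\ell\ge\ell_0$, $\sigma_P^2\le C_1|\sigma_I|$ and $\Lambda^*\le-\epsilon$, then every solution of \eqref{eq:net} with $u(0)=0$, $\dist(\bar x(0),K)\le r$ and $|\eta(0)|\le r\ell^{-2/\nu}$ synchronizes exponentially.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}(a), Proposition~\ref{prop:nl} applies with constants independent of the gains. Moreover, $c(0)=c_0$ and $|\gamma(0)|\le|\mu|/\ell=o(\ell^{-2/\nu})$.
\end{proof}

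Symmetric topologies often have repeated eigenvalues, and then violate Assumption~\ref{ass}. The complete integral layer is treated in \cite[Theorem 3]{TDB26}. For strong integral action, we can treat any connected undirected integral layer with positive weights, and many directed ones. Let $R_j$ be the spectral projections of $Q$, and put $\widehat P=\sum_jR_jPR_j$.

\begin{theorem}[Strong integral action]\label{thm:pinch}
Let $Q$ be diagonalizable with positive eigenvalues, let $G$ be diagonalizable with nonnegative eigenvalues, and let $P$ be arbitrary. For fixed $\sigma_P$ and $\sigma_I\to+\infty$, conclusions (a)--(c) of Theorem~\ref{thm:main} hold with $\Lambda^*$ replaced by
\[
\max\Big\{\chi_0,\ \max_{1\le b\le d}\ \max_{\varphi\in\spec\widehat P}\big[\Psi_b(\tfrac12)-\tfrac12\kappa_b\sigma_P\Re\varphi\big]\Big\}.
\]
\end{theorem}

\begin{proof}
Scale $\gamma$ by $\sqrt{\sigma_I}$ instead of $\ell$; the ratio of the two tends to one. Then
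\[
\mathcal M=\sqrt{\sigma_I}\Big(0\oplus\bigoplus_bM_b(0,1)\otimes I\Big)+B,\qquad B[\eta;\gamma]=[(I\otimes A-\sigma_PP\otimes G)\eta;0].
\]
The matrix in parentheses is diagonalizable. Its nonzero eigenvalues are the numbers $\ii\omega$ with $\omega^2=\kappa_b\lambda_j^I$, where the $\lambda_j^I$ are the distinct eigenvalues of $Q$. Let $S_\omega$ be the sum of the $R_j\otimes\Pi_b$ over the pairs $(j,b)$ with $\kappa_b\lambda_j^I=\omega^2$. The eigenspace of $\ii\omega$ is $\{[\eta;\ii\omega\eta]:\eta\in\im S_\omega\}$. In the coordinate $\eta$, the corresponding diagonal block of $B$ is
\[
\tfrac12S_\omega(I\otimes A-\sigma_PP\otimes G)S_\omega .
\]
Two different pairs with the same product differ in both indices, so all cross terms vanish. The block is therefore a direct sum of matrices $\frac12(I\otimes A_b-\kappa_b\sigma_PP_j\otimes I)$, where $P_j$ is the restriction of $R_jP$ to $\im R_j$. Their transition matrices are $e^{-t\kappa_b\sigma_PP_j/2}\otimes\Phi_{A_b/2}(t,s)$, and the spectra of the $P_j$ make up $\spec\widehat P$. The block of frequency zero is $I\otimes A_0$. Thus the quantity in the statement is the largest exponent of a diagonal block, and Step 3 of the proof of Theorem~\ref{thm:main} applies.
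\end{proof}

\section{Applications}\label{sec:app}

We now 1) prove a global version of these results for Lorenz networks, and 2) work out a three-node hypergraph on which the eigenvalue test fails.

\subsection{Global synchronization of Lorenz systems with heterogeneous constant disturbances}

As in \cite{TDB26}, let
\begin{equation}\label{eq:lorenz}
f(x)=\big[10(x_2-x_1);\ x_1(28-x_3)-x_2;\ x_1x_2-\tfrac83x_3\big],\qquad g(x)=[x_1;0;0].
\end{equation}
We identify $\mu_i$ and $u_i$ with their first components. Here $a_\pm=-10$, and $\chi_0\le-1$ because the symmetric part of $A_0$ is $-\diag(1,8/3)$. Corollary~\ref{cor:rank1} thus points to the pencil
\[
D(\lambda)=\lambda^2I+\lambda(10I+\sigma_PP)+\sigma_IQ .
\]
The contraction of the last two Lorenz variables is classical \cite{PC90}, and underlies global results for proportional coupling \cite{BBH04}. We combine it with the small-gain argument \cite{DV75}, after a rotation that makes these variables depend on the integral of the error rather than on the error itself.

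\begin{theorem}[Global dichotomy]\label{thm:lorenz}
Consider \eqref{eq:net} and \eqref{eq:lorenz}, with arbitrary $N$ and $\mu_i$, and any layers and gains such that
\begin{equation}\label{eq:smin}
s_{\min}(D(\ii\omega))>1520\qquad\text{for all }\omega\in\R .
\end{equation}
If $\det D$ is Hurwitz, then every solution is bounded and $\xi(t)\to0$ exponentially. Otherwise, solutions with unbounded $\eta$ start arbitrarily close to every synchronous state with $x_2^2+(x_3-28)^2\le29^2$.
\end{theorem}

\begin{proof}
Put $y_i=x_{i1}$ and $z_i=[x_{i2};x_{i3}-28]$. Then
\begin{equation}\label{eq:z}
\dot z_i=(y_iJ-S)z_i-h,\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad S=\diag(1,\tfrac83),\quad h=[0;\tfrac{224}3].
\end{equation}
Whatever the input $y_i$, completing the square gives
\[
\tfrac12\tfrac{d}{dt}|z_i|^2\le-|z_i|^2+\tfrac3{20}\big(\tfrac{224}3\big)^2<-|z_i|^2+29^2 .
\]
Hence the $z_i$ are bounded, and the disc of radius $29$ is positively invariant. The variables $(y,u)$ solve a linear system with bounded forcing, so solutions exist for all $t\ge0$.

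Let $w=-(\sigma_IQ)^{-1}V^\T(u+\mu)$. Then $\dot w=V^\T y$, and
\begin{equation}\label{eq:w}
D(d/dt)\,w=F,\qquad F=10\,V^\T[x_{12};\dots;x_{N2}].
\end{equation}
The vector $\psi=Vw$ satisfies $|\psi|=|w|$ and $\dot\psi_i=y_i-\bar y$, where $\bar y$ is the mean of the $y_i$. Let $z_*$ solve \eqref{eq:z} with input $\bar y$ and $|z_*(0)|\le29$. Define
\[
U_i=e^{-\psi_iJ},\qquad S_i=U_iSU_i^\T,\qquad \zeta_i=U_iz_i-z_* .
\]
Differentiation gives
\[
\dot\zeta_i=(\bar yJ-S_i)\zeta_i-(S_i-S)z_*-(U_i-I)h .
\]
We have $S_i\succeq I$, $\|S_i-S\|=\frac53|\sin\psi_i|$ and $\|U_i-I\|\le|\psi_i|$. Since $\frac53\cdot29+\frac{224}3=123$, it follows that
\begin{equation}\label{eq:zeta}
|\zeta_i(t)|\le e^{-t}|\zeta_i(0)|+123\int_0^te^{-(t-t')}|\psi_i(t')|\,dt',\qquad |z_i-z_*|\le|\zeta_i|+29|\psi_i| .
\end{equation}
As $V^\T1_N=0$, we also have $|F|^2\le100\sum_i|z_i-z_*|^2$. For $|\delta|<1$, write $\|w\|_{\delta,T}^2=\int_0^Te^{2\delta t}|w|^2dt$. Young's inequality yields
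\begin{equation}\label{eq:gain}
\|F\|_{\delta,T}\le\Gamma_\delta\|w\|_{\delta,T}+C_\delta|\zeta(0)|,\qquad \Gamma_\delta=10\Big(29+\frac{123}{1-\delta}\Big).
\end{equation}
Note that $\Gamma_0=1520$. Let $H_\delta=\sup_\omega\|D(\ii\omega-\delta)^{-1}\|$. Since $D(\lambda)^{-1}\to0$ at infinity, \eqref{eq:smin} implies that, for small $|\delta|$, there is no root with $|\Re\lambda|\le|\delta|$ and $H_\delta\Gamma_\delta<1$.

Suppose that $\det D$ is Hurwitz, and take a small $\delta>0$. By causality and Plancherel's theorem, \eqref{eq:w} gives $\|w\|_{\delta,T}\le H_\delta\|F\|_{\delta,T}+C$, with $C$ independent of $T$. Together with \eqref{eq:gain}, this shows that $\|F\|_{\delta,\infty}<\infty$. By variation of constants, $w$ and $\dot w$ are $O(e^{-\delta t})$. By \eqref{eq:zeta}, so are the $z_i-z_*$, and hence so is $\xi$. Since $\varpi^\T u$ is conserved, $u$ is bounded. Then $\dot{\bar y}+10\bar y$ is bounded, and so is $\bar y$.

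Otherwise, there is a root $\lambda$ with $\Re\lambda>0$. Choose an arbitrarily small null vector $v$ of $D(\lambda)$ such that $w_0(t)=\Re(e^{\lambda t}v)\not\equiv0$. Let $\bar y(0)$, $z_*(0)$ and $c$ be those of the given synchronous state. Determine the remaining initial data by $(w,\dot w)(0)=(w_0,\dot w_0)(0)$ and $\zeta(0)=0$. Extend $w$ by $w_0$ and $F$ by zero for $t<0$, so that \eqref{eq:w} holds on $\R$. If $\eta$ were bounded, $w$ would grow at most linearly. For small $\delta<0$, both $e^{\delta t}w$ and $e^{\delta t}F$ would then belong to $L^2(\R)$. Plancherel's theorem and \eqref{eq:gain} would give
\[
\|e^{\delta t}w\|_{L^2(\R)}\le H_\delta\Gamma_\delta\|e^{\delta t}w\|_{L^2(\R)} .
\]
This forces $w\equiv0$, a contradiction.
\end{proof}

\begin{rmk}
Let $P\succeq0$ and $Q\succ0$ be symmetric, let $\sigma_P\ge0$, and put $k=\sigma_I\lambda_{\min}(Q)>0$. For a unit vector $v$, the polynomial $v^*D(\lambda)v$ has positive coefficients, so $\det D$ is Hurwitz. Completing the square gives $|v^*D(\ii\omega)v|^2\ge100k-2500$. Hence $k>23129$ guarantees global synchronization for every $N$, even if $\sigma_P=0$. Local synchronization by integral action alone was found numerically in \cite{TDB26}. We have not optimized the constant.
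\end{rmk}

At large gains, condition \eqref{eq:smin} follows from any fixed stability margin.

\begin{corollary}\label{cor:lorenz}
Every solution of \eqref{eq:net}, \eqref{eq:lorenz} synchronizes exponentially in each of these cases:
\begin{enumerate}
\item[(a)] Assumption~\ref{ass} holds, $\Xi(-10)\le-\epsilon<0$, and $\ell\ge\ell_0(\epsilon,P,Q)$;
\item[(b)] $Q$ is diagonalizable with positive eigenvalues, $10+\sigma_P\Re\varphi>0$ for all $\varphi\in\spec\widehat P$, and $\sigma_I$ is sufficiently large.
\end{enumerate}
For any layers and gains with $\Xi(-10)>0$, there are unbounded solutions.
\end{corollary}

\begin{proof}
Apply Corollary~\ref{cor:rank1} or Theorem~\ref{thm:pinch} to the scalar node $f(x)=-10x$. Its matrix $\mathcal M$ is constant, and $\|e^{t\mathcal M}\|\le Ce^{-\beta t}$ with $C,\beta>0$ independent of $\ell$. Thus $\det D$ is Hurwitz, and $\|(\ii\omega I-\mathcal M)^{-1}\|\le C/\beta$. The upper right block of this resolvent is $\ell D(\ii\omega)^{-1}$, so \eqref{eq:smin} holds for large $\ell$.

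If $\Xi(-10)>0$, then \eqref{eq:w} has an unstable mode. Its forcing is bounded in terms of the $z_i(0)$ alone, so this mode diverges when its initial value is large enough.
\end{proof}

\subsection{A hypergraph on which proportional coupling destroys synchronization}

Take three Lorenz systems. The proportional layer consists of $(\{1\},\{2\})$ with weight $1$, and of $(\{1\},\{2,3\})$ with weight $2$ and equal head weights. The integral layer consists of $(\{1\},\{2\})$ with weight $2$, and of $(\{2\},\{3\})$ with weight $3$. In the coordinates $(x_2-x_1,x_3-x_1)$,
\[
P=\begin{bmatrix}2&1\\1&1\end{bmatrix},\qquad Q=\begin{bmatrix}2&0\\-3&3\end{bmatrix}.
\]
Both matrices have positive eigenvalues. By Theorem~\ref{thm:pinch} with $m=1$, for any $\sigma_P\ge0$ and large $\sigma_I$, the two-parameter MSF is negative at all four pairs of eigenvalues of $\sigma_PP$ and $\sigma_IQ$.

However, the spectral projections of $Q$ are $3I-Q$ and $Q-2I$, so that $\spec\widehat P=\{5,-2\}$. By Theorem~\ref{thm:pinch}, applied to the scalar node,
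\[
\Xi(-10)\to\max\{-5-\tfrac52\sigma_P,\ \sigma_P-5\}\qquad\text{as }\sigma_I\to+\infty .
\]
By Corollary~\ref{cor:lorenz}, for large $\sigma_I$ the network synchronizes globally if $-2<\sigma_P<5$. It has unbounded solutions if $\sigma_P>5$ or $\sigma_P<-2$.

A much stronger proportional action restores synchronization. Indeed,
\[
\det(\lambda^2I+p\lambda P+qQ)=\lambda^4+3p\lambda^3+(p^2+5q)\lambda^2+11pq\lambda+6q^2 .
\]
A multiple nonzero imaginary root would force $p=0$, in which case the polynomial is $(\lambda^2+2q)(\lambda^2+3q)$ and has no such root. Also, $\spec(P^{-1}Q)=\{(11\pm\sqrt{97})/2\}$. Thus Assumption~\ref{ass} holds. For $p=1$ and $q>0$, the Routh--Hurwitz criterion gives stability if $q<33/10$, and a root with positive real part if $q>33/10$. Along $\sigma_I=q\sigma_P^2$ with $\sigma_P\to+\infty$, the roots of $\det D$, divided by $\sigma_P$, converge to those of this quartic. For large $\sigma_P$, the network therefore synchronizes globally in the first case and has unbounded solutions in the second.

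\section{Conclusion}\label{sec:concl}

We studied synchronization under proportional and integral coupling on two directed hypergraphs with unrelated Laplacians. For integral layers with transverse spectrum in the right half-plane, simultaneous triangularizability marks the exact range in which the two-parameter MSF is valid for all nodes. At large gains, node dynamics and topology separate again for almost all pairs of Laplacians, under the hypotheses of Theorem~\ref{thm:main}. The relevant data are then the roots and participation factors of a quadratic pencil. For linearly coupled Lorenz systems satisfying \eqref{eq:smin}, such a pencil decides between global synchronization and the existence of divergent solutions.

Several questions remain open. The threshold $\ell_0$ depends on the layers and is not explicit. Theorem~\ref{thm:main} does not decide the sign of $\Lambda$ where $\Lambda^*\to0$, as can happen when $\sigma_I/\sigma_P\to0$. We do not know whether part (c) holds without periodic approximation. Proposition~\ref{prop:gen} concerns generic matrices rather than generic weights on a prescribed sparse hypergraph. Nondiagonalizable coupling Jacobians and nonadditive mismatches would require new arguments.

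\begin{thebibliography}{99}\small

\bibitem{PC98} L.~M. Pecora, T.~L. Carroll, Master stability functions for synchronized coupled systems, Phys. Rev. Lett. 80 (1998) 2109--2112.

\bibitem{DL23} P. De Lellis, F. Della Rossa, F. Lo Iudice, D. Liuzza, Pinning control of hypergraphs, IEEE Control Syst. Lett. 7 (2023) 691--696.

\bibitem{DR23} F. Della Rossa, D. Liuzza, F. Lo Iudice, P. De Lellis, Emergence and control of synchronization in networks with directed many-body interactions, Phys. Rev. Lett. 131 (2023) 207401.

\bibitem{FYL06} R.~A. Freeman, P. Yang, K.~M. Lynch, Stability and convergence properties of dynamic average consensus estimators, in: Proc. 45th IEEE Conference on Decision and Control, 2006.

\bibitem{BdB16a} D.~A. Burbano Lombana, M. di Bernardo, Multiplex PI control for consensus in networks of heterogeneous linear agents, Automatica 67 (2016) 310--320.

\bibitem{BdB16b} D.~A. Burbano Lombana, M. di Bernardo, Synchronization and local convergence analysis of networks with dynamic diffusive coupling, Chaos 26 (2016) 116308.

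\bibitem{TDB26} A. Thomas Vadakkan, P. De Lellis, M. di Bernardo, Synchronization of directed hypergraphs with heterogeneities via dynamic coupling, arXiv:2609.03698 (2026).

\bibitem{S12} F. Sorrentino, Synchronization of hypernetworks of coupled dynamical systems, New J. Phys. 14 (2012) 033035.

\bibitem{BMSY21} R. Berner, V. Mehrmann, E. Sch\"oll, S. Yanchuk, The multiplex decomposition: an analytic framework for multilayer dynamical networks, SIAM J. Appl. Dyn. Syst. 20 (2021), arXiv:2103.10373.

\bibitem{dG16} C.~I. del Genio, J. G\'omez-Garde\~nes, I. Bonamassa, S. Boccaletti, Synchronization in networks with multiple interaction layers, Sci. Adv. 2 (2016) e1601679.

\bibitem{IS12} D. Irving, F. Sorrentino, Synchronization of dynamical hypernetworks: dimensionality reduction through simultaneous block-diagonalization of matrices, Phys. Rev. E 86 (2012) 056102.

\bibitem{HY17} W. Han, J. Yang, Approximation methods for the stability of complete synchronization on duplex networks, arXiv:1707.01249 (2017).

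\bibitem{TSDB22} L. Tang, K. Smith, K. Daley, I. Belykh, When multilayer links exchange their roles in synchronization, Phys. Rev. E 106 (2022) 024214.

\bibitem{BCJ19} I. Belykh, D. Carter, R. Jeter, Synchronization in multilayer networks: when good links go bad, SIAM J. Appl. Dyn. Syst. 18 (2019).

\bibitem{T17} S.~E. Tuna, Synchronization of harmonic oscillators under restorative coupling with applications in electrical networks, Automatica 75 (2017) 236--243.

\bibitem{M36} N.~H. McCoy, On the characteristic roots of matric polynomials, Bull. Amer. Math. Soc. 42 (1936) 592--600.

\bibitem{ABS96} P. Ashwin, J. Buescu, I. Stewart, From attractor to chaotic saddle: a tale of transverse instability, Nonlinearity 9 (1996) 703--737.

\bibitem{K11} B. Kalinin, Liv\v{s}ic theorem for matrix cocycles, Ann. of Math. 173 (2011) 1025--1042.

\bibitem{PVS82} I.~J. P\'erez-Arriaga, G.~C. Verghese, F.~C. Schweppe, Selective modal analysis with applications to electric power systems, Part I, IEEE Trans. Power Appar. Syst. 101 (1982) 3117--3125.

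\bibitem{SVM07} J.~A. Sanders, F. Verhulst, J. Murdock, Averaging Methods in Nonlinear Dynamical Systems, 2nd ed., Springer, 2007.

\bibitem{BFNPY19} D. Burgarth, P. Facchi, H. Nakazato, S. Pascazio, K. Yuasa, Generalized adiabatic theorem and strong-coupling limits, Quantum 3 (2019) 152.

\bibitem{Kato} T. Kato, Perturbation Theory for Linear Operators, 2nd ed., Springer, 1976.

\bibitem{PC90} L.~M. Pecora, T.~L. Carroll, Synchronization in chaotic systems, Phys. Rev. Lett. 64 (1990) 821--824.

\bibitem{BBH04} V.~N. Belykh, I.~V. Belykh, M. Hasler, Connection graph stability method for synchronized coupled chaotic systems, Physica D 195 (2004) 159--187.

\bibitem{DV75} C.~A. Desoer, M. Vidyasagar, Feedback Systems: Input-Output Properties, Academic Press, 1975.

\end{thebibliography}

\end{document}
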